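\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{assumption}{Assumption}
\newcommand{\etal}{\textit{et al}.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\title{Without Weight Decay, the Network Slimming Flow Removes Its Own Shrinkage Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Network Slimming Flow Removes Its Own Shrinkage Bias}
\institute{}
\maketitle

\begin{abstract}
Network slimming (NS) prunes a convolutional neural network (CNN) through an $\ell_1$ penalty on its batch normalization scaling factors. We show that the full-batch subgradient flow of the NS objective, without weight decay, anneals this penalty by itself. We allow any depth, ReLU and max pooling, and we do not assume that the trajectory is bounded. First, the limiting objective value lies in a finite set that depends on neither the initialization nor the regularization parameter. A small enough penalty therefore costs no training loss at all in the limit. Second, consider squared error or soft-label cross-entropy with generic targets, and a trajectory whose objective tends to the loss of a perfect fit. Outside a set of times of density zero, each channel either has an effective weight converging to a nonzero limit or has a scaling factor exactly equal to zero. The zeros become permanent in finite time if the corresponding shifts stay bounded. Along the same times, the network asymptotically satisfies the optimality conditions for minimizing an $\ell_{2/3}$ channel penalty subject to fitting the data. Third, in the same setting, a limit that keeps more than $N(N+1)/2$ channels in a fully connected layer is unstable, where $N$ is the number of training inputs.
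\end{abstract}

\section{Introduction}
CNNs are commonly trained at a width that is too large for the devices on which they will run. Channel pruning reduces this width. One of its standard methods is network slimming (NS) \cite{liu}, which adds $\lambda\|\gamma\|_1$ to the training loss, where $\gamma$ collects the scaling factors of the batch normalization (BN) layers. Channels with small scaling factors are then removed, and the remaining network is fine tuned.

Bui \etal~\cite{bui} proposed a proximal algorithm intended to make the last two stages unnecessary, and observed that fine tuning its output changes little. They proved convergence to a critical point for smooth losses and bounded iterates. That theorem leaves the motivating question open. An $\ell_1$ penalty ordinarily shrinks the coefficients that it keeps, which is why the lasso is often followed by refitting. Can one round of training, with a fixed $\lambda$, produce exact zeros and leave no shrinkage behind?

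In this paper, we show that it can, because the weights diverge. A ReLU channel is unchanged when its BN parameters are divided by a positive number and its outgoing weights are multiplied by it. Training drifts in this direction on the channels in use. This weakens their penalty, while unused channels continue to face a strong one. For the full-batch subgradient flow without weight decay, we prove three results.
\begin{enumerate}
\item For every definable loss with this symmetry, including the cross-entropy of a ReLU CNN, the final objective takes one of finitely many values, and these do not depend on $\lambda$. From any initial point and for small enough $\lambda>0$, the final training loss is no larger than the worst final loss of unregularized training from that point (Theorem~\ref{thm:values}).
\item For losses such as squared error, with generic targets, we describe every trajectory whose objective tends to zero. The outgoing weights of surviving channels grow like $t^{1/3}$. Along a set of times of density one, the effective weights converge, the other scaling factors are exactly zero, and the network is asymptotically stationary for $\ell_{2/3}$ minimization over the networks that fit the data (Theorem~\ref{thm:main}).
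\item In that setting, a limit is unstable if some layer keeps more channels than a bound independent of the initial widths. If the data can be fitted, then from a nonempty open set of initial points the flow reaches zero loss within these bounds (Theorem~\ref{thm:width}).
\end{enumerate}
To our knowledge, these are the first guarantees that NS with a fixed penalty prunes a deep network exactly and without bias. They concern training loss and are asymptotic. We do not prove that random initialization avoids the unstable limits.

\section{Related Works}
Liu \etal~\cite{liu} introduced NS. Ye \etal~\cite{ye} trained the scaling factors by soft thresholding and used the rescaling symmetry as a preprocessing step. The usual remedies for shrinkage change the penalty: Zou \cite{zou} reweighted it, and Bui \etal~\cite{bui2} made it nonconvex. Pieper and Petrosyan \cite{pieper} and Nakhleh and Nowak \cite{nakhleh} studied the sparsity of minimizers of concave penalties for shallow networks. Hoff \cite{hoff} and Kolb \etal~\cite{kolb} obtained fractional penalties such as $\ell_{2/3}$ by penalizing every factor of a product. Here only one factor is penalized, and the exponent $2/3$ comes from the dynamics.

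Convergence results for nonsmooth training, such as those of Davis \etal~\cite{davis} and Lai and Song \cite{lai}, assume bounded iterates. Divergent training was analyzed by Lyu and Li \cite{lyu} and by Ji and Telgarsky \cite{ji}, who proved margin maximization and directional convergence for unregularized homogeneous networks with exponential-type losses. These are the closest precedents for Theorem~\ref{thm:main}. Do \etal~\cite{do} recently proved finite spherical length for gradient trajectories of definable potentials. Convergence of the direction does not by itself determine the final loss or the zeros of $\gamma$.

Our proofs adapt several known ideas. Identity \eqref{eq:balance} is a penalized form of the balance law of Du \etal~\cite{du}. Lemma~\ref{lem:talweg} uses the level-set method of Kurdyka \cite{kurdyka}, and its second part is a version of D'Acunto's finiteness theorem for asymptotic critical values \cite{dacunto}. Lemma~\ref{lem:sard} is a nonsmooth, coordinatewise variant of the Sard theorem of Kurdyka \etal~\cite{kos}. Lemmas~\ref{lem:error} and \ref{lem:decrease} follow the control function approach to the gradient conjecture \cite{kmp}. Counting channels through Gram matrices appears in Jacot \etal~\cite{jacot}.

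\section{Training Dynamics}
\subsection{Batch Normalization Layer}\label{sec:bn}
Fix $N$ training inputs. A BN layer \cite{ioffe} sends the feature map $z_i$ of channel $i$ to
\begin{align*}
\gamma_i\hat z_i+b_i,\qquad \hat z_i=\frac{z_i-\operatorname{mean}(z_i)}{\sqrt{\operatorname{var}(z_i)+\epsilon}},
\end{align*}
where $\gamma_i$ is the scaling factor, $b_i$ is the shift, and $\epsilon>0$. The statistics are taken over the training set. ReLU, optional pooling, and a convolution or linear map follow. We call this whole unit a \emph{layer}. If $I$ is its set of channels, its output on the training set is
\begin{align}\label{eq:layer}
\sum_{i\in I}H_iw_i\in\R^{M\times d}.
\end{align}
Here $w_i$ is the matrix of outgoing weights of channel $i$, and the rows of $H_i$ are the patches of the pooled activation $\operatorname{ReLU}(\gamma_i\hat z_i+b_i)$. There is one row per training input and output position, so $M=N$ for a fully connected layer. The network depends on the parameters of the layer only through \eqref{eq:layer}, and it does so in a locally Lipschitz way.

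Let $c$ be the total number of channels, and write $\theta=(w_1,\dots,w_c,\gamma,b,u)\in\R^n$, where $u$ holds all other parameters. Unmarked norms are Euclidean or Frobenius. For $a\in(0,\infty)^c$, the linear map
\begin{align*}
T_a:\ (w_i,\gamma_i,b_i)\mapsto(w_i/a_i,\ a_i\gamma_i,\ a_ib_i),\qquad u\mapsto u,
\end{align*}
does not change the network output. It also preserves the \emph{effective weights} $v_i$ and their $\ell_{2/3}$ penalty,
\begin{align*}
v_i=|\gamma_i|\,w_i,\qquad R(\theta)=\sum_{i=1}^c\|v_i\|^{2/3}.
\end{align*}
A channel with $\gamma_i=0$ has an output that is independent of the input.

\subsection{Subgradient Flow}
Let $\cL$ be the training loss and $\partial$ the Clarke subdifferential \cite{clarke}. The NS objective and its subgradients are
\begin{align*}
F_\lambda(\theta)=\cL(\theta)+\lambda\|\gamma\|_1,\qquad \cD_\lambda(\theta)=\partial\cL(\theta)+\lambda\,\partial\|\gamma\|_1 .
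\end{align*}
We drop the subscript when $\lambda$ is fixed. A \emph{trajectory} is a locally absolutely continuous curve on $[0,\infty)$ with
\begin{align}\label{eq:flow}
\dot\theta(t)=-g(t),\qquad g(t)\in\cD(\theta(t))\quad\text{for almost every }t.
\end{align}
This is the continuous-time model of both subgradient descent and gradient descent with soft thresholding.

Differentiate $\cL(T_a\theta)=\cL(\theta)$ in $a_i$ at points of differentiability, and pass to limits and convex hulls. For every $\theta$ and every $g\in\cD(\theta)$, this gives
\begin{align}\label{eq:euler}
\lambda|\gamma_i|=\gamma_ig_{\gamma_i}+b_ig_{b_i}-\langle w_i,g_{w_i}\rangle,
\qquad\text{hence}\qquad \lambda\|\gamma\|_1\le\|\theta\|\|g\|.
\end{align}
Along a trajectory, it follows that
\begin{align}\label{eq:balance}
\frac{d}{dt}\left(\|w_i\|^2-\gamma_i^2-b_i^2\right)=2\lambda|\gamma_i|.
\end{align}

By \eqref{eq:euler}, every critical point has $\gamma=0$ when $\lambda>0$. The same holds for the relaxed objective $\cL+\lambda\|\xi\|_1+\frac\beta2\|\gamma-\xi\|^2$ of \cite{bui}. At its critical points, $\gamma_i(\gamma_i-\xi_i)=0$ and $\xi_i$ is a soft thresholding of $\gamma_i$, which forces $\gamma_i=0$. Thus, under exact rescaling symmetry, converging to a critical point means losing every channel. This does not contradict \cite{bui}, since the smoothing suggested there and the weight decay in its experiments both break the symmetry.

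\section{Convergence Analysis}
We first give the definitions and assumptions needed for the three theorems.

\begin{definition}
A set or function is \emph{definable} if it belongs to a fixed o-minimal structure on the real field \cite{vdd}. A measurable set $\cT\subset[0,\infty)$ has \emph{density one} if $|\cT\cap[0,T]|/T\to1$.
\end{definition}

\begin{assumption}\label{as:1}
The loss $\cL:\R^n\to[0,\infty)$ is locally Lipschitz and definable, and $\cL\circ T_a=\cL$ for all $a$.
\end{assumption}

\begin{assumption}\label{as:2}
We have $\cL=\ell\circ f$, where $f:\R^n\to\R^m$ lists the network outputs on the training set, and the following hold.
\begin{enumerate}[label=\alph*)]
\item $f$ is locally Lipschitz and semialgebraic, and $f\circ T_a=f$ for all $a$.
\item $\ell$ is convex and real analytic, its minimum value $0$ is attained at a \emph{target} $y$, and $\nabla^2\ell(y)$ is positive definite.
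\item For every $B$ there is $C$ such that $\|\partial f/\partial\gamma_j\|\le C\|w_j\|$ for all $j$, at every point of differentiability with $\max_i\|v_i\|\le B$.
\end{enumerate}
\end{assumption}

\begin{remark}
Both assumptions concern the model only, and Section~\ref{sec:cnn} verifies them for standard CNNs. Assumption~\ref{as:2}(b) covers squared error. It also covers cross-entropy with positive soft labels, after subtracting the minimum and normalizing each logit vector to sum to zero. Hard-label cross-entropy is covered by Assumption~\ref{as:1} only.
\end{remark}

\begin{theorem}[Final loss]\label{thm:values}
Under Assumption~\ref{as:1}, there is a finite set $\cV$, depending only on $\cL$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\lambda>0$ and every trajectory, $F_\lambda(\theta(t))$ decreases to some $F_\infty\in\cV$. Along a set of density one, $\gamma(t)\to0$ and $\cL(\theta(t))\to F_\infty$.
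\item There is $\Delta>0$, independent of $\lambda>0$, such that $F_\lambda(\theta(0))<\inf\cL+\Delta$ implies $F_\infty=\lim\cL(\theta(t))=\inf\cL$.
\item Fix $\theta^0$, and let $\cL_0$ be the supremum of the limiting losses of the trajectories from $\theta^0$ with $\lambda=0$. For all sufficiently small $\lambda>0$, every trajectory from $\theta^0$ satisfies $\limsup\cL(\theta(t))\le F_\infty\le\cL_0$.
\item Let $\lambda,\alpha,C,\eta_k>0$ with $\sum_k\eta_k=\infty$. Suppose that a sequence satisfies
\begin{align*}
F_\lambda(\theta^{k+1})&\le F_\lambda(\theta^k)-\alpha\|\theta^{k+1}-\theta^k\|^2/\eta_k,\\
\operatorname{dist}(0,\cD_\lambda(\theta^{k+1}))&\le C\|\theta^{k+1}-\theta^k\|/\eta_k .
\end{align*}
Then $\lim F_\lambda(\theta^k)\in\cV$.
\end{enumerate}
\end{theorem}
The conditions in (d) are the sufficient decrease and relative error conditions of \cite{bolte}, with variable step sizes. The proximal point method satisfies them.

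Our main theorem describes the limit when the data are fitted. By Theorem~\ref{thm:values}(b), its hypothesis $F_\infty=0$ holds whenever $\inf\cL=0$ and the objective falls below $\Delta$ at some time. Write
\begin{align*}
\tau(t)=\left(\frac{\lambda^2}{3t}\right)^{1/3}.
\end{align*}

\begin{theorem}[Exact pruning without bias]\label{thm:main}
Under Assumptions~\ref{as:1} and \ref{as:2}, there is a closed null set $\cN\subset\R^m$, depending only on $f$, with the following property. Let $y\notin\cN$ and $\lambda>0$, and take any trajectory with $F_\infty=0$. Then there are $v_1^*,\dots,v_c^*$ and a set $\cT$ of density one such that, with $S=\{i:v_i^*\neq0\}$ and $R^*=\sum_i\|v_i^*\|^{2/3}$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The effective weights are bounded, and $v_i(t)\to v_i^*$ along $\cT$. As $t\to\infty$, the vector $t^{-1/3}\theta(t)$ converges, $t^{-1/3}\|w_i(t)\|\to(3\lambda\|v_i^*\|)^{1/3}$, and $t^{-1/3}(\gamma,b,u)\to0$.
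\item $F(\theta(t))/\tau(t)\to R^*$ as $t\to\infty$, and $\cL(\theta(t))=O(t^{-2/3})$ along $\cT$.
\item If $j\notin S$, then $\gamma_j(t)=0$ for all large $t\in\cT$. If in addition $b_j(t)$ is bounded, then $\gamma_j(t)=0$ for all large $t$.
\item The network is asymptotically stationary for the problem
\begin{align}\label{eq:hidden}
\min_\theta R(\theta)\quad\text{s.t.}\quad f(\theta)=y,\qquad \gamma_j=0\ \ (j\notin S).
\end{align}
Precisely, for large $t\in\cT$ let $\tilde\theta(t)$ be obtained by rescaling each $i\in S$ to $|\gamma_i|=1$. There are bounded multipliers $\nu(t)$, and matrices $J(t)$ with $k$th row in $\partial f_k(\tilde\theta(t))$, such that $\nabla R(\tilde\theta)-J^\top\nu\to0$ along $\cT$ in all coordinates other than the $\gamma_j$ with $j\notin S$.
\end{enumerate}
\end{theorem}

Problem \eqref{eq:hidden} does not contain $\lambda$, and its concave penalty disfavors redundant channels. Call a layer \eqref{eq:layer} \emph{overfull} if
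\begin{align*}
|I\cap S|>\min\{Md,\ M(M+1)/2\}.
\end{align*}
Call a trajectory in Theorem~\ref{thm:main} \emph{unstable} if the following holds for every $\eta>0$ and all sufficiently large $t\in\cT$. Each block $w_i,\gamma_i,b_i$ of $\theta(t)$ can be changed by at most a fraction $\eta$ of its norm, without changing $f$, so that every trajectory from the new point has $F_\infty=0$ and a strictly smaller $R^*$.

\begin{theorem}[Surviving width]\label{thm:width}
In the setting of Theorem~\ref{thm:main}, fix $y\notin\cN$ and $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item Below any bound, $R^*$ takes only finitely many values. Every trajectory with an overfull layer is unstable. Hence finitely many perturbations of arbitrarily small relative size lead to a trajectory with no overfull layer.
\item If $f(\theta)=y$ has a solution, there is a nonempty open set of initial points from which every trajectory has $F_\infty=0$, has no overfull layer, and satisfies $R^*\le\inf\{R(\theta):f(\theta)=y\}$.
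\end{enumerate}
\end{theorem}

The proofs are in the appendix. The main steps are a gradient inequality that is invariant under rescaling, and a change of variables in which the growth of the weights acts as weight decay.

\section{Application to CNNs}\label{sec:cnn}
\subsection{Architecture Details}
Consider networks that begin with a trainable convolution or linear map, continue with layers as in Section~\ref{sec:bn}, and may end with a trainable bias. Layers may be combined by composition, sums, concatenation and fixed linear maps. This includes VGG, DenseNet, and pre-activation ResNets with parameter-free shortcuts.

All these operations are locally Lipschitz and semialgebraic, and ReLU and pooling are positively homogeneous. Hence Assumption~\ref{as:2}(a) holds. Squared error and cross-entropy are definable in the real exponential field, so Assumption~\ref{as:1} holds too.

For Assumption~\ref{as:2}(c), note that $z_i\mapsto\hat z_i$ is Lipschitz because $\epsilon>0$. The entries of $\hat z_i$ are also bounded by a constant $K_0$, the square root of the largest number of entries in a feature map. A layer is therefore Lipschitz in $\gamma_j$ with constant $O(\|w_j\|)$, and Lipschitz in its input with constant $O(\sum_{i\in I}\|v_i\|)$. Composing these bounds gives the assumption.

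Finally, $b_j(t)$ is bounded whenever adding a constant to the activation of channel $j$ leaves $f$ unchanged. Indeed, on the open set $|b_j|>K_0|\gamma_j|$, the ReLU of that channel is either zero or the identity, so $\dot b_j=0$ there. Since $|\gamma_j|\le F(\theta(0))/\lambda$, the claim follows. It applies if the layer is fully connected or uses no zero padding, and its output enters only BN layers or is centered over the training set.

\subsection{Results}
Combining these observations with the three theorems gives a statement whose only condition on the trajectory is on its initial value.

\begin{corollary}
Take a fully connected ReLU network with BN, of any depth and widths. Let its scalar output be centered over the $N$ training inputs, and use squared error. For almost every centered target that the network can fit, there is $\Delta>0$ such that every trajectory with $\lambda>0$ and $\cL(\theta(0))+\lambda\|\gamma(0)\|_1<\Delta$ has the following properties.
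\begin{enumerate}[label=(\alph*)]
\item The training loss tends to zero.
\item Each channel either has $\gamma_i(t)=0$ from some finite time on, or has an effective weight that tends to a nonzero limit along a set of density one.
\item Unless the trajectory is unstable, at most $N(N+1)/2$ channels survive in each layer, and at most $N$ survive in the last hidden layer.
\end{enumerate}
\end{corollary}

Bui \etal~\cite{bui} report that fine tuning changes the test accuracy of their pruned models by less than half a percentage point. Our results are consistent with this observation. They do not cover those experiments, which use mini-batches, momentum, weight decay and a finite coupling parameter.

\section{Conclusion}
Without weight decay, the NS flow anneals its own penalty, so a small fixed $\lambda$ costs no training loss in the limit. For generic targets that are fitted, under losses such as squared error, the channels that vanish become exactly zero at almost all late times. The others are governed by an $\ell_{2/3}$ problem that does not involve $\lambda$.

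The threshold $\Delta$ is not explicit, and estimating it is one direction for future work. Others are to decide whether random initialization or mini-batch noise avoids the unstable limits, and to extend Theorem~\ref{thm:main} to hard-label cross-entropy.

\appendix
\section{Appendix}
We begin with standard facts. For (F1)--(F3), see \cite{vdd}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in a definable family. Hence $\int|\phi'|$ is uniformly bounded over a uniformly bounded definable family.
\item A definable family of nonempty sets has a definable selection.
\item A semialgebraic or globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$ and at $\infty$. A semialgebraic function is continuous off a semialgebraic set with empty interior, and any such set has null closure.
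\item If $G$ is locally Lipschitz and definable, then $\partial G$ is definable. Along any absolutely continuous curve, for almost every $s$, we have $\frac{d}{ds}G(\theta(s))=\langle h,\theta'(s)\rangle$ for all $h\in\partial G(\theta(s))$ \cite[Theorem 5.8]{davis}.
\end{enumerate}
Applying (F4) to $\cL$ and $\|\gamma\|_1$ gives the same chain rule for $F$ and $\cD$. Along a trajectory, therefore,
\begin{align}\label{eq:energy}
\dot F=-\|g\|^2,\qquad \|\theta(t)-\theta(s)\|\le\sqrt{(t-s)F(\theta(s))}\quad(s\le t).
\end{align}
Local solutions of \eqref{eq:flow} exist because $\cD$ is upper semicontinuous with nonempty compact convex values \cite{aubin}. By \eqref{eq:energy}, they extend to all times.

We also use an elementary fact. If $\phi\ge0$ and $\int_1^\infty\phi\,dt/t<\infty$, then $T^{-1}\int_1^T\phi\to0$, so $\phi\to0$ along a set of density one. Constants $C$ may change from line to line.

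\begin{lemma}[Level sets]\label{lem:talweg}
Let $(Z_\rho)_{\rho\ge1}$ be a definable family of sets. Let $\Psi$, $\sigma\ge0$ and a bounded vector-valued map $\pi$ be definable on its total space. Suppose that
\begin{align}\label{eq:talweg}
|(\Psi\circ z)'|\le\sigma(z)\,\|(\pi\circ z)'\|_1
\end{align}
almost everywhere along each definable curve $z$ in a single $Z_\rho$. Put
\begin{align*}
\mu_\rho(s)=\inf\{\sigma(z):z\in Z_\rho,\ \Psi(z)=s\},\qquad\inf\varnothing=\infty.
\end{align*}
\begin{enumerate}[label=(\alph*)]
\item $\sup_\rho\int_\R ds/\mu_\rho(s)<\infty$.
\item Only finitely many real numbers are limits of $\Psi(z_k)$ with $z_k\in Z_{\rho_k}$, $\rho_k\to\infty$ and $\sigma(z_k)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\eta>0$ and $s\in\Psi(Z_\rho)$, choose $z\in Z_\rho$ with $\Psi(z)=s$ and $\sigma(z)\le\mu_\rho(s)+\eta$, definably in $(\rho,\eta,s)$. By \eqref{eq:talweg}, $1/(\mu_\rho(s)+\eta)\le\|\partial_s\pi(z)\|_1$ for almost every such $s$. Integrating, using (F1), and letting $\eta\to0$ proves (a).

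The set of limits in (b) is definable, as is
\begin{align*}
e(s)=\min\Big\{1,\ \inf_\rho\big(\mu_\rho(s)+1/\rho\big)\Big\}.
\end{align*}
If the set of limits is infinite, it contains an open interval on which $e$ is continuous. Each point of this interval is a limit of points $s_k$ with $e(s_k)\to0$, so $e=0$ on it. There $\liminf_{\rho\to\infty}\mu_\rho(s)=0$, and by (F1) this lower limit is a limit. Fatou's lemma now contradicts (a). \qed
\end{proof}

Let $\cJ(\theta)$ be the set of $m\times n$ matrices whose $k$th row lies in $\partial f_k(\theta)$ for every $k$.

\begin{lemma}[Regularity at generic targets]\label{lem:sard}
Let $f:\R^n\to\R^m$ be locally Lipschitz and semialgebraic. There is a closed null set $\cN$ such that every $y\notin\cN$ has a neighborhood $U$ and a constant $C$ with
\begin{align}\label{eq:sard}
\|\nu\|\le C\sum_{j=1}^n|\theta_j\,(J^\top\nu)_j|\qquad\text{whenever } f(\theta)\in U,\ J\in\cJ(\theta),\ \nu\in\R^m.
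\end{align}
\end{lemma}
\begin{proof}
Let $e(y)$ be the infimum of the sum in \eqref{eq:sard} over $f(\theta)=y$, $J\in\cJ(\theta)$ and $\|\nu\|=1$, truncated at $1$. This function is semialgebraic. It suffices to show that $\{e=0\}$ has empty interior. By (F3), we can then take for $\cN$ the closure of the set of zeros and discontinuities of $e$.

Suppose that $e=0$ on a nonempty open set $O$. For $(y,\eta)\in O\times(0,1)$, choose semialgebraically $\theta,J,\nu$ as above for which the sum is at most $\eta$. By (F3), for each $y\in O$ there are an index set $A$, rational numbers $\kappa_j$ and a positive integer $B$ such that, for all $\eta<1/B$,
\begin{align*}
\theta_j=0\quad(j\notin A),\qquad B^{-1}\le\eta^{-\kappa_j}|\theta_j|\le B\quad(j\in A).
\end{align*}
There are countably many choices of $(A,\kappa,B)$, and each is valid on a semialgebraic set of $y$. These sets cover $O$, so one of them contains a box $Q$ of positive volume.

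Fix $\eta<1/B$. Apply (F4) to $f(\theta(y,\eta))=y$ on lines parallel to the $k$th axis. It shows that $J\,\partial_{y_k}\theta$ is the $k$th unit vector almost everywhere in $Q$. Thus $\nu_k=\langle J^\top\nu,\partial_{y_k}\theta\rangle$, and
\begin{align*}
1\le\sum_k|\nu_k|\le\eta\sum_k\sum_{j\in A}\frac{|\partial_{y_k}\theta_j|}{|\theta_j|}
\le\eta B\sum_k\sum_{j\in A}\big|\partial_{y_k}(\eta^{-\kappa_j}\theta_j)\big|.
\end{align*}
By (F1) on each line, the integral over $Q$ of the last double sum is bounded independently of $\eta$. Hence $|Q|\le C\eta$, which fails for small $\eta$. \qed
\end{proof}

In the next three lemmas, Assumptions~\ref{as:1} and \ref{as:2} hold, $y\notin\cN$ and $\lambda>0$. Write $r=\nabla\ell(f(\theta))$. By Clarke's chain rule \cite[Theorem 2.3.9]{clarke}, every $g\in\cD(\theta)$ has the form
\begin{align}\label{eq:form}
g=J^\top r+\lambda\chi,\qquad J\in\cJ(\theta),\quad\chi\in\partial\|\gamma\|_1 .
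\end{align}

\begin{lemma}[Growth]\label{lem:growth}
Along a trajectory with $F_\infty=0$, for almost every large $t$,
\begin{align}\label{eq:residual}
C^{-1}\cL\le\|r\|^2\le C\cL,\qquad\|r\|\le C\|\theta\|\|g\|.
\end{align}
Moreover, $F(\theta(t))=O(t^{-1/3})$ and $\|\theta(t)\|=O(t^{1/3})$.
\end{lemma}
\begin{proof}
Since $\cL\to0$, Assumption~\ref{as:2}(b) gives $f(\theta)\to y$ and the first part of \eqref{eq:residual}. By \eqref{eq:sard}, \eqref{eq:form} and \eqref{eq:euler},
\begin{align*}
\|r\|\le C\big(\|\theta\|\|g\|+\lambda\|\gamma\|_1\big)\le2C\|\theta\|\|g\|.
\end{align*}
If $F$ reaches zero, the trajectory is constant afterwards and the rates are trivial. So assume $F>0$, and put $z=\|\theta\|\|g\|$. By \eqref{eq:euler} and \eqref{eq:residual}, $F\le z+Kz^2$ for some constant $K$. Considering the cases $z\le F$ and $z>F$ gives $z\ge F/(1+KF)$. Therefore
\begin{align*}
\frac{d}{dt}\|\theta\|\le\|g\|=\|\theta\|\frac{\|g\|^2}{z}\le-\|\theta\|\,\dot F\Big(\frac1F+K\Big).
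\end{align*}
Thus $\|\theta\|Fe^{KF}$ is eventually nonincreasing, and $\|\theta\|\le C/F$. It follows that $-\dot F=z^2/\|\theta\|^2\ge F^4/C$, so $F=O(t^{-1/3})$. By \eqref{eq:energy}, $\theta$ moves a distance $O(t^{1/3})$ during $[t,2t]$. Summing over dyadic intervals gives $\|\theta(t)\|=O(t^{1/3})$. \qed
\end{proof}

These rates suggest the variable $x=t^{-1/3}\theta$. For any $x$, any $t\ge1$ and any $g\in\cD(t^{1/3}x)$, define
\begin{gather*}
\Phi(x,t)=t^{1/3}F(t^{1/3}x)+\tfrac16\|x\|^2,\\
p=t^{2/3}g+\tfrac13x,\qquad q=\tfrac13t^{1/3}F(t^{1/3}x)+\tfrac13\langle t^{2/3}g,x\rangle .
\end{gather*}
Along any absolutely continuous curve $(x(s),t(s))$, the chain rule gives
\begin{align}\label{eq:chain}
\frac{d}{ds}\Phi=\langle p,x'\rangle+q\,\frac{t'}{t}\quad\text{almost everywhere.}
\end{align}
Along a trajectory, $t\dot x=-p$. Also, $\Phi\le B$ implies $\|x\|^2\le6B$, and it implies $\cL<1$ once $t>B^3$. The set $\{\ell\le1\}$ is compact and $\ell$ is analytic, so $F$ and $\cD$ are globally subanalytic on the open set $\{\cL<1\}$. All arguments about $\Phi$ take place in that o-minimal structure.

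\begin{lemma}[Relative error property]\label{lem:error}
For every $B>0$ there are $\delta>0$ and $T>\max\{1,B^3\}$ such that
\begin{align*}
|q|\le t^{-2\delta}(1+\|p\|)\qquad\text{whenever }t\ge T,\ \Phi(x,t)\le B,\ g\in\cD(t^{1/3}x).
\end{align*}
\end{lemma}
\begin{proof}
Let $h(t)$ be the supremum of $|q|/(1+\|p\|)$ over these $x$ and $g$, truncated at $1$, and let $h(t)=0$ if there are none. If $h$ is eventually zero, we are done. Otherwise it is eventually positive, and we choose definably $x(t)$ and $g(t)$ with ratio at least $h(t)/2$. Along this curve, \eqref{eq:chain} fails only on a definable null set, which is finite. For large $t$, therefore,
\begin{align*}
\frac{h(t)}2\le t\Big|\frac{d}{dt}\Phi(x(t),t)\Big|+t\|\dot x(t)\|.
\end{align*}
Both $x(t)$ and $\Phi(x(t),t)$ are bounded. Their Puiseux expansions show that the right side is $O(t^{-3\delta})$ for some $\delta>0$. Hence $h(t)\le t^{-2\delta}<1$ for large $t$. \qed
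\end{proof}

\begin{lemma}[Sufficient decrease]\label{lem:decrease}
Take $B,\delta,T$ from Lemma~\ref{lem:error}, and put $\Psi=\Phi+\delta^{-1}t^{-2\delta}$. Along a trajectory, at almost every $t\ge T$ with $\Phi\le B$,
\begin{align}\label{eq:decrease}
t\dot\Psi\le-\tfrac12\|p\|^2-\tfrac12t^{-2\delta}.
\end{align}
In particular, if $\Psi<B$ at some time $t\ge T$, then $\Psi$ decreases from then on. If $\Phi\le B$ at all large times, then $\int_1^\infty\|p\|^2\,dt/t<\infty$, and both $\Phi$ and $x$ converge.
\end{lemma}
\begin{proof}
By \eqref{eq:chain} and Lemma~\ref{lem:error},
\begin{align*}
t\dot\Psi=-\|p\|^2+q-2t^{-2\delta}\le-\|p\|^2+t^{-2\delta}\|p\|-t^{-2\delta}.
\end{align*}
Since $t^{-2\delta}\|p\|\le\frac12\|p\|^2+\frac12t^{-2\delta}$, we obtain \eqref{eq:decrease}. Because $0\le\Phi\le\Psi$, all assertions follow except the convergence of $x$.

Let $Z$ be the set of $(x,t,g)$ with $t\ge T$, $\Phi\le B$, $g\in\cD(t^{1/3}x)$ and $\|p\|\ge t^{-\delta}$. On $Z$,
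\begin{align*}
|q-2t^{-2\delta}|\le t^{-2\delta}(3+\|p\|)\le4t^{-\delta}\|p\|.
\end{align*}
By \eqref{eq:chain}, condition \eqref{eq:talweg} holds for the constant family $Z$ with $\sigma=\|p\|$ and $\pi=(x,4\delta^{-1}t^{-\delta})$. Let $\mu$ be the resulting function in Lemma~\ref{lem:talweg}. At almost every large time, either $\|p\|<t^{-\delta}$, or $\|p\|\ge\mu(\Psi)$. Using \eqref{eq:decrease} in the second case, we get
\begin{align*}
\|\dot x\|=\frac{\|p\|}{t}\le t^{-1-\delta}+\frac{-2\dot\Psi}{\mu(\Psi)}.
\end{align*}
The right side is integrable by Lemma~\ref{lem:talweg}(a). So $x$ has finite length and converges. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:values}]
Apply Lemma~\ref{lem:talweg} to
\begin{align*}
Z_\rho=\{(\theta,g):\|\theta\|\le\rho,\ g\in\cD_\lambda(\theta)\},\quad\Psi=F_\lambda,\quad\sigma=\rho\|g\|,\quad\pi=\theta/\rho.
\end{align*}
It shows that the set $\cV_\lambda$ of limits of $F_\lambda(\theta_k)$, over sequences with
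\begin{align}\label{eq:seq}
g_k\in\cD_\lambda(\theta_k),\qquad\|\theta_k\|\le\rho_k\to\infty,\qquad\rho_k\|g_k\|\to0,
\end{align}
is finite. Let $A=T_{(\lambda,\dots,\lambda)}$. Then $F_\lambda=F_1\circ A$ and $\cD_\lambda(\theta)=A^\top\cD_1(A\theta)$. A fixed invertible linear map preserves \eqref{eq:seq}, up to multiplying $\rho_k$ by a constant. Hence $\cV_\lambda=\cV_1$ for all $\lambda>0$, and we call this set $\cV$.

(a) By \eqref{eq:energy}, $\int\|g\|^2dt<\infty$ and $\|\theta(t)\|\le C\sqrt t$ for $t\ge1$. Choose $t_k\to\infty$ with $t_k\|g(t_k)\|^2\to0$. Then \eqref{eq:seq} holds with $\rho_k=C\sqrt{t_k}$, so $F_\infty\in\cV$. By \eqref{eq:euler}, $\int_1^\infty\|\gamma\|_1^2\,dt/t\le C\int\|g\|^2dt<\infty$. Thus $\gamma\to0$, and hence $\cL\to F_\infty$, along a set of density one.

(b) Choose $\Delta>0$ so that $(\inf\cL,\inf\cL+\Delta)$ misses $\cV$, and use $\inf\cL\le\cL\le F_\lambda$.

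(c) Suppose that the claim fails. Since $\cV$ is finite, there are $\lambda_k\to0$ and trajectories $\theta_k$ from $\theta^0$ with a common limit $F_\infty>\cL_0$. By \eqref{eq:energy}, a subsequence converges locally uniformly, and its derivatives converge weakly in $L^2$. The convergence theorem for upper semicontinuous convex-valued inclusions \cite[Section 1.4]{aubin} shows that the limit is a trajectory for $\lambda=0$. Since $F_{\lambda_k}(\theta_k(t))\ge F_\infty$, this trajectory has $\cL\ge F_\infty>\cL_0$ at all times, a contradiction.

(d) Put $t_k=\sum_{j\le k}\eta_j$ and $d_k=\operatorname{dist}(0,\cD_\lambda(\theta^{k+1}))$. The hypotheses and the Cauchy--Schwarz inequality give $\|\theta^{k+1}\|\le C\sqrt{t_k}$ and $\sum_k\eta_kd_k^2<\infty$. Since $\sum_k\eta_k/t_k=\infty$ by the Abel--Dini theorem, $\liminf t_kd_k^2=0$. A subsequence thus satisfies \eqref{eq:seq}. \qed
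\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Take $\cN$ from Lemma~\ref{lem:sard}. By Lemma~\ref{lem:growth}, $\Phi$ is bounded along the trajectory, and so is $\|v_i\|\le\|\theta\|F/\lambda$. By Lemma~\ref{lem:decrease}, $x$ converges to some $x^*=(\bar w,\bar\gamma,\bar b,\bar u)$, and $\bar\gamma=0$ because $\gamma$ is bounded. That lemma also provides a set $\cT$ of density one along which $p\to0$. We remove from $\cT$ the null set on which \eqref{eq:flow} or \eqref{eq:residual} fails. By Lemma~\ref{lem:error}, $q\to0$ along $\cT$. Hence
\begin{align}\label{eq:limits}
t^{2/3}g\to-\tfrac13x^*,\qquad t^{1/3}F\to\tfrac13\|x^*\|^2\qquad\text{along }\cT.
\end{align}
The second limit holds as $t\to\infty$ without restriction, because $\Phi$ and $x$ converge. From the definition of $p$ and from \eqref{eq:residual}, for almost every large $t$,
\begin{align}\label{eq:pointwise}
\|g\|\le Ct^{-2/3}(1+\|p\|),\qquad\|r\|\le Ct^{-1/3}(1+\|p\|).
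\end{align}
In particular, $\cL=O(t^{-2/3})$ along $\cT$.

(a) and (b). Multiply the identity in \eqref{eq:euler} by $t^{1/3}$ and use \eqref{eq:limits}. Along $\cT$,
\begin{align}\label{eq:gamma}
\lambda t^{1/3}|\gamma_i|\to\tfrac13\big(\|\bar w_i\|^2-\bar b_i^2\big).
\end{align}
Sum over $i$ and compare with \eqref{eq:limits}. Since $t^{1/3}\cL\to0$ along $\cT$, we get $\|x^*\|^2=\|\bar w\|^2-\|\bar b\|^2$. This forces $\bar b=0$ and $\bar u=0$. Consequently, along $\cT$,
\begin{align*}
v_i=(t^{1/3}|\gamma_i|)(t^{-1/3}w_i)\to v_i^*:=\frac{\|\bar w_i\|^2\,\bar w_i}{3\lambda}.
\end{align*}
So $\|\bar w_i\|=(3\lambda\|v_i^*\|)^{1/3}$ and $\|x^*\|^2=(3\lambda)^{2/3}R^*$. Together with \eqref{eq:limits}, this proves (a) and (b). It also gives
\begin{align}\label{eq:philimit}
\lim_{t\to\infty}\Phi=\tfrac12(3\lambda)^{2/3}R^*.
\end{align}

(c) Let $j\notin S$, so that $t^{-1/3}\|w_j\|\to0$. The bound in Assumption~\ref{as:2}(c) passes to limits and convex hulls, and hence to the entries of $J\in\cJ(\theta)$. By \eqref{eq:form} and \eqref{eq:pointwise}, at almost every large time with $\gamma_j\ne0$,
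\begin{align*}
\lambda\le|g_{\gamma_j}|+C\|w_j\|\|r\|\le C(1+\|p\|)\,t^{-1/3}(1+\|w_j\|).
\end{align*}
Since $t^{-1/3}(1+\|w_j\|)\to0$, such times satisfy
\begin{align}\label{eq:alive}
1\le C\|p\|\,t^{-1/3}(1+\|w_j\|).
\end{align}
This fails for large $t\in\cT$, so $\gamma_j(t)=0$ there.

Now suppose that $b_j$ is bounded. Let $E=\|w_j\|^2-\gamma_j^2-b_j^2+C_0$, with $C_0$ so large that $E\ge1+\|w_j\|^2$ at all times. We have $|\gamma_j|\le F/\lambda\le Ct^{-1/3}$. Multiplying this bound by the square of \eqref{eq:alive} when $\gamma_j\ne0$, and using \eqref{eq:balance}, gives
\begin{align*}
\dot E=2\lambda|\gamma_j|\le C\,\frac{\|p\|^2}{t}\,E\qquad\text{for almost every large }t.
\end{align*}
Since $\int\|p\|^2dt/t<\infty$, Gronwall's inequality bounds $E$ and hence $w_j$. As $r\to0$, eventually $|(J^\top r)_{\gamma_j}|\le\lambda/2$. From then on, $\frac{d}{dt}|\gamma_j|\le-\lambda/2$ at almost every time with $\gamma_j\ne0$. So $\gamma_j$ reaches zero in finite time and remains there.

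(d) Let $a_i=1/|\gamma_i|$ for $i\in S$ and $a_j=1$ otherwise, so that $\tilde\theta=T_a\theta$. For the matrix $J$ in \eqref{eq:form}, we have $\tilde J=JT_a^{-1}\in\cJ(\tilde\theta)$. Put $h=\tilde J^\top r$. For $i\in S$, \eqref{eq:limits} and \eqref{eq:gamma} give, along $\cT$,
\begin{align*}
h_{w_i}&=g_{w_i}/|\gamma_i|=-\tau\big(\|v_i^*\|^{-4/3}v_i^*+o(1)\big),\\
h_{\gamma_i}&=|\gamma_i|\,g_{\gamma_i}-\lambda\gamma_i=-\tau\big(\operatorname{sign}(\gamma_i)\|v_i^*\|^{2/3}+o(1)\big).
\end{align*}
All other coordinates of $h$, apart from the $\gamma_j$ with $j\notin S$, are $O(t^{-2/3})=o(\tau)$. Thus $h=-\frac32\tau\,(\nabla R(\tilde\theta)+o(1))$ in the coordinates of the statement. Take $J(t)=\tilde J$ and $\nu=-2r/(3\tau)$, which is bounded along $\cT$ by \eqref{eq:pointwise}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:width}]
Shifting time does not affect $R^*$ or \eqref{eq:philimit}. We may therefore start a trajectory at any clock time.

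(a) Fix $B$. For $\rho>B^3$, let $Z_\rho$ be the set of $(x,g)$ with $\Phi(x,\rho)\le B$ and $g\in\cD(\rho^{1/3}x)$. Apply Lemma~\ref{lem:talweg}(b) with $\Psi=\Phi$, $\sigma=\|p\|$ and $\pi=x$. Since $p\to0$ along $\cT$, the limit \eqref{eq:philimit} takes finitely many values below $B$.

Now let a layer $I$ be overfull, let $0<\eta\le1/2$, and take a large $t\in\cT$. Write $H=[H_i]_{i\in I\cap S}$, and stack the corresponding $w_i$ into a matrix $W$. The loss depends on $W$ only through $HW$, in a locally Lipschitz way. Hence the block $g_W$ satisfies $|\langle g_W,V\rangle|\le K\|HV\|$ for all $V$, with a local constant $K$. This inequality holds for nearby gradients and passes to limits and convex hulls. So $g_W$ lies in the subspace $\{H^\top G:G\in\R^{M\times d}\}$.

By the definition of $p$,
\begin{align*}
W=-3t\,g_W+3t^{1/3}p_W .
\end{align*}
Replace $W$ by its orthogonal projection $H^\top G$ onto that subspace. This preserves $HW$ and does not increase $\Phi$. It moves $W$ by $o(t^{1/3})$, which is a vanishing fraction of each $\|w_i\|$ with $i\in S$.

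The contributions $H_iw_i=H_iH_i^\top G$ now span a space of dimension at most $\min\{Md,M(M+1)/2\}$. Hence $\sum_{i\in I\cap S}\zeta_iH_iw_i=0$ for some unit vector $\zeta$. Multiply $(w_i,\gamma_i,b_i)$ by $\sqrt{1\pm\eta\zeta_i}$, with the same sign for all $i\in I\cap S$. This multiplies $H_iw_i$ by $1\pm\eta\zeta_i$, so $f$ is unchanged. For large $t$, the total relative change in each block is at most $\eta$.

Averaged over the two signs, $\|x\|^2$ is unchanged. Also,
\begin{align*}
\tfrac12\big(\sqrt{1+s}+\sqrt{1-s}\big)\le1-s^2/8\qquad(|s|\le1).
\end{align*}
For one of the signs, $\Phi$ therefore drops by at least $\frac{\eta^2}{8}\min_{i\in S}\lambda t^{1/3}|\gamma_i|$. By \eqref{eq:gamma}, this quantity has a positive limit.

Let $\Phi_\infty$ be the original limit, and use Lemma~\ref{lem:decrease} with $B=\Phi_\infty+1$. For large $t\in\cT$, the perturbed point has $\Psi<\Phi_\infty$. Along every trajectory from it, $\Psi$ decreases. Hence $F\le Bt^{-1/3}\to0$, and $R^*$ is strictly smaller by \eqref{eq:philimit}. Since only finitely many smaller values exist, this step can be repeated only finitely often.

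(b) Let $f(\theta)=y$. In each channel with $w_i=0$, we may set $\gamma_i=b_i=0$ without changing $f$, by rescaling and continuity. Rescale each channel with $v_i\neq0$ so that $\|w_i\|=(3\lambda t\|v_i\|)^{1/3}$. As $t\to\infty$, the value of $\Phi$ at the resulting point and at clock time $t$ tends to $\frac12(3\lambda)^{2/3}R(\theta)$. By Lemma~\ref{lem:decrease} and \eqref{eq:philimit}, for every $\eta>0$ there are trajectories with $F_\infty=0$ and $R^*\le R(\theta)+\eta$.

By (a), $R^*$ has a least value over all trajectories with $F_\infty=0$. That value is therefore at most $\inf\{R(\theta):f(\theta)=y\}$. Let $\Phi_{\min}$ be the corresponding limit \eqref{eq:philimit}. Choose $B>\Phi_{\min}$ below all other possible limits, and take a trajectory attaining $\Phi_{\min}$. At some time $t\ge T$ it has $\Psi<B$, and this is an open condition on $\theta$. By Lemma~\ref{lem:decrease}, every trajectory from this open set has $F_\infty=0$ and limit $\Phi_{\min}$. None has an overfull layer, since (a) would then produce a smaller limit. \qed
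\end{proof}

\begin{thebibliography}{99}
\bibitem{aubin} Aubin, J.P., Cellina, A.: Differential Inclusions. Springer (1984)
\bibitem{bolte} Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. \textbf{146} (2014)
\bibitem{bui2} Bui, K., Park, F., Zhang, S., Qi, Y., Xin, J.: Improving network slimming with nonconvex regularization. IEEE Access \textbf{9} (2021)
\bibitem{bui} Bui, K., Xue, F., Park, F., Qi, Y., Xin, J.: A proximal algorithm for network slimming. arXiv preprint (2023)
\bibitem{clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)
\bibitem{dacunto} D'Acunto, D.: Valeurs critiques asymptotiques d'une fonction d\'efinissable dans une structure o-minimale. Ann. Polon. Math. \textbf{75} (2000)
\bibitem{davis} Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. \textbf{20} (2020)
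\bibitem{do} Do, T., Jentzen, A., Kuckuck, B.: On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211 (2026)
\bibitem{vdd} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. \textbf{84} (1996)
\bibitem{du} Du, S.S., Hu, W., Lee, J.D.: Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In: NeurIPS (2018)
\bibitem{hoff} Hoff, P.D.: Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. Comput. Statist. Data Anal. \textbf{115} (2017)
\bibitem{ioffe} Ioffe, S., Szegedy, C.: Batch normalization: Accelerating deep network training by reducing internal covariate shift. In: ICML (2015)
\bibitem{jacot} Jacot, A., Golikov, E., Hongler, C., Gabriel, F.: Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. In: NeurIPS (2022)
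\bibitem{ji} Ji, Z., Telgarsky, M.: Directional convergence and alignment in deep learning. In: NeurIPS (2020)
\bibitem{kolb} Kolb, C., M\"uller, C.L., Bischl, B., R\"ugamer, D.: Smoothing the edges: Smooth optimization for sparse regularization using Hadamard overparametrization. arXiv preprint (2023)
\bibitem{kurdyka} Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier \textbf{48} (1998)
\bibitem{kmp} Kurdyka, K., Mostowski, T., Parusi\'nski, A.: Proof of the gradient conjecture of R. Thom. Ann. of Math. \textbf{152} (2000)
\bibitem{kos} Kurdyka, K., Orro, P., Simon, S.: Semialgebraic Sard theorem for generalized critical values. J. Differential Geom. \textbf{56} (2000)
\bibitem{lai} Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868 (2025)
\bibitem{liu} Liu, Z., Li, J., Shen, Z., Huang, G., Yan, S., Zhang, C.: Learning efficient convolutional networks through network slimming. In: ICCV (2017)
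\bibitem{lyu} Lyu, K., Li, J.: Gradient descent maximizes the margin of homogeneous neural networks. In: ICLR (2020)
\bibitem{nakhleh} Nakhleh, J., Nowak, R.D.: Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791 (2025)
\bibitem{pieper} Pieper, K., Petrosyan, A.: Nonconvex regularization for sparse neural networks. arXiv:2004.11515 (2020)
\bibitem{ye} Ye, J., Lu, X., Lin, Z., Wang, J.Z.: Rethinking the smaller-norm-less-informative assumption in channel pruning of convolution layers. In: ICLR (2018)
\bibitem{zou} Zou, H.: The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. \textbf{101} (2006)
\end{thebibliography}
\end{document}
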